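# Limits of Measuring Incentive Compatibility in Ad Auctions Where Overbidding Does Not Pay

Claude

*Autonomous unpublished manuscript*

## Abstract

A test bidder with black-box access to an ad auction wants a confidence interval for its incentive compatibility (IC) regret. In the model of Feng, Schrijvers and Sodomka, she enters $N$ auctions over $T$ time steps, in $Q$ equal blocks with one bid per block. We determine the shortest achievable interval, up to logarithmic factors, when the mean allocation is monotone, overbidding is never profitable, and the mean payment is Lipschitz. If the worst-case IC regret is at most $\rho$, the length is $N^{-1/2}+(\rho/N)^{1/3}+\rho/Q$ for the *advertiser problem* and
$$N^{-1/2}+(\sqrt\rho/N)^{1/3}+\sqrt\rho/Q+(NQ^3)^{-1/4}+Q^{-2}$$
for the *demand-side platform (DSP) problem*. The lower bounds hold for all $N$, $Q$ and $T$. The matching algorithms do not know $\rho$. They need $T$ to be at least logarithmic and, for the advertiser, $Q$ to be at least polylogarithmic. Without the Lipschitz condition, the DSP can measure IC regret within a factor of two plus the same additive error, and no budget improves that factor.

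## 1 Introduction

Advertisers and DSPs buy impressions through auctions whose code they cannot read. To learn whether truthful bidding is a good strategy, they must try bids and watch the allocations and payments. Feng, Schrijvers and Sodomka [9] proposed that such experiments measure *IC regret*, the most that a bidder can gain by misreporting. In their advertiser problem the bidder's value is given. In their DSP problem the target is the worst case over all values.

Their experiment has $T$ time steps, each with $n$ auctions divided into $m+1$ blocks. For a finite bid set, they prove gap-dependent bounds of order $(\ln T)/T$ on the amount by which a running statistic falls short of the IC regret in expectation. That quantity is signed, so the bounds do not give a confidence interval.

We ask how short a valid interval can be. There are two scarce resources: the $N=nT$ auctions and the $Q=(m+1)T$ opportunities to choose a bid. On the bid space $[0,1]$ with Lipschitz curves, a uniform grid gives length about $N^{-1/3}+1/Q$. Without more structure this cannot be improved, even on a truthful system (Section 5.2).

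Standard ad auctions do have more structure. In first-price and generalized second-price (GSP) auctions, and under soft floors or reserves proportional to the bid, a bidder may gain by shading but never by overbidding. An overcharge imposed at one bid therefore persists at all higher bids. We determine how much this helps.

Section 2 sets up the model. Sections 3 and 4 treat the two problems, and Section 5 examines the assumptions.

### 1.1 Related Work

The closest work is [9]. Lahaie et al. [12] and Deng and Lahaie [7] design bid-perturbation tests of IC, and Deng et al. [8] introduce a black-box metric different from IC regret. Balcan et al. [2] estimate approximate IC from samples of types. Milionis and Pires [14] use exact queries to test the fraction of entries that must change to make a mechanism IC, and they leave testing of utility gains open. A reward that is the maximum over several arms can make signed pseudo-regret bounded in the horizon [4, 10], but this does not bound estimation error. We know of no earlier bounds that track the auctions, the blocks and the size of the regret together.

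Several of our tools are classical.

- We work with the defect in Myerson's payment identity [15]. A discrete form of our no-overbidding condition appears in Colini-Baldeschi et al. [6, Lemma 3.1]. A square-root relation between IC slack and payments is familiar from Balseiro et al. [3].
- Hiding a perturbation in one of many windows is the standard source of cube-root rates in pricing [11, 17]. The reduction from intervals to testing is as in Low [13].
- Random-sign bumps go back to Bakhvalov [1]. Our quadrature is a noisy version of adaptive stratification for monotone functions, whose $Q^{-3/2}$ rate is due to Novak [16]. The partition is of Birman–Solomyak type [5].

### 1.2 Contributions

The following results assume a monotone mean allocation and no profitable overbidding. The upper bounds need logarithmically many time steps.

1. For Lipschitz mean payments, we prove lower bounds for both problems and match them up to logarithmic factors (Theorems 3.1 and 4.1). The advertiser's algorithm also needs polylogarithmically many blocks.
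2. We find a trade-off between blocks and auctions that only the DSP faces. Up to logarithmic factors, certifying that a truthful system has IC regret at most $\epsilon$ is possible exactly when
$$Q\gtrsim\epsilon^{-1/2}\qquad\text{and}\qquad N\gtrsim\epsilon^{-2}+\epsilon^{-4}Q^{-3}.$$
The lower bound holds against fully adaptive bidders (Lemma 4.2).
3. When payments may jump, the best approximation factor for worst-case IC regret is exactly two (Theorem 5.1).

## 2 Model and Preliminaries

Throughout, $c$ and $C$ are positive universal constants. For $J=[x,y]$ we write $f(J)=f(y)-f(x)$.

### 2.1 Auctions for a Test Bidder

Bids, values, allocations and payments lie in $[0,1]$. Each auction's allocation and payment rules are drawn i.i.d. from an unknown distribution, called the *instance*. Let $g(b)$ and $p(b)$ be the mean allocation and payment at bid $b$. Define
$$u(v,b)=vg(b)-p(b),\qquad \mathrm{rgt}(v,b)=u(v,b)-u(v,v),$$
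$$R_v=\sup_b \mathrm{rgt}(v,b),\qquad R=\sup_vR_v .$$
The advertiser's target is $R_v$ for a given $v$. The DSP's target is $R$.

**Definition 2.1.** An instance is *one-sided* if $g$ is nondecreasing and $\mathrm{rgt}(v,b)\le0$ whenever $b\ge v$. Let $\mathcal M$ be the class of one-sided instances, and let $\mathcal M_L$ consist of those with $L$-Lipschitz $p$.

Every IC instance is one-sided. So is any position auction whose price per click lies between the slot's threshold and the bid, and is nondecreasing within a slot. Indeed, overbidding then either keeps the slot at no lower price, or wins a better slot at a price of at least $v$. The class is closed under mixtures.

Define the *overcharge* $h$ and the *allocation loss* $D$ by
$$G(b)=\int_0^bg,\qquad h(b)=p(b)-bg(b)+G(b),\qquad D(v,b)=\int_b^v\big(g(x)-g(b)\big)\,dx .$$

**Lemma 2.2.** *Let $g$ be nondecreasing. Then $0\le D(v,b)\le|v-b|\,|g(v)-g(b)|$ and*
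$$\mathrm{rgt}(v,b)=h(v)-h(b)-D(v,b).\tag{1}$$
*The instance is one-sided if and only if $h$ is nondecreasing. In that case $R\le1$, $R\le h([0,1])\le3\sqrt R$, and $h(J)\le p(J)$ for every interval $J$.*

*Proof.* The bounds on $D$ follow from monotonicity, and (1) follows by substitution. By (1), nondecreasing $h$ gives one-sidedness and $R\le h([0,1])$.

Conversely, cut an interval $J$ into $k$ equal pieces. On each piece $[x,y]$, one-sidedness gives $h(y)-h(x)\ge-D(x,y)$. Summing gives $h(J)\ge-1/k$, and we let $k\to\infty$.

For $b\le v$ we have $\mathrm{rgt}(v,b)\le p(v)-p(b)$, so $R\le1$. Cutting $[0,1]$ into $k$ equal pieces and using (1) gives $h([0,1])\le kR+1/k$. Take $k=\lceil R^{-1/2}\rceil$, or $k\to\infty$ if $R=0$. Finally, $G(J)\le(y-x)g(y)$ gives $h(J)\le p(J)-xg(J)$. ∎

### 2.2 Online Measurement Model

At each of $T$ time steps, the test bidder chooses a bid for each of $m+1\ge2$ blocks of $s=n/(m+1)$ auctions. She observes each block's average allocation and payment. Thus $N=sQ$. Her procedure may be adaptive and randomized, and it ends by returning an interval.

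**Definition 2.3.** Fix $L\ge2$. A procedure is *honest* if, on every instance in $\mathcal M_L$, its interval contains the target with probability at least $0.9$.

Let $W_{\rm dsp}(\rho)$ be the infimum of the $w$ for which some honest procedure returns length at most $w$, with probability at least $0.9$, on every instance in $\mathcal M_L$ with $R\le\rho$. Define $W_{\rm adv}(\rho)$ in the same way for the target $R_v$, taking the worst $v$.

Both widths are nondecreasing in $\rho$. Both are indexed by the worst-case regret $R$ of the system.

### 2.3 Tools for the Lower Bounds

In the lower bounds the procedure may see individual outcomes and may choose bids one block at a time. Its *transcript* consists of its random seed, bids and observations.

**Lemma 2.4.** *Suppose that for every procedure there are two priors on $\mathcal M_L$ whose transcripts have total variation (TV) distance at most $1/2$. Suppose that under the first, $R\le\rho$ and the target equals a constant $r$, and that under the second, the target is at least $r+\delta$. Then $W(\rho)\ge\delta$.*

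*Proof.* Otherwise the interval's upper end is below $r+\delta$ with probability at least $0.8$ under the first prior. By honesty, this probability is at most $0.1$ under the second. ∎

Curves with $0\le p(b)\le bg(b)$ define a *coin instance*. Each auction draws a uniform $\xi\in[0,1]$. A bid $b$ wins if $\xi\le g(b)$. It pays $b$ if $\xi\le p(b)/b$, and otherwise pays nothing.

We use two base instances, both IC.

- The *linear base* has $g=b/2$ and $p=b^2/4$.
- The *flat base* agrees with it on $[0,1/2]$, and has $g=1/4$ and $p=1/16$ afterwards.

A coin instance is *admissible* if its curves equal those of a base on $[0,1/2]$ and are within $1/100$ of them on $[1/2,1]$. For $b\ge1/2$, winning for free and winning at price $b$ then each have probability at least $1/20$.

Consider two admissible instances with the same $g(b)$. Bounding KL divergence by $\chi^2$ divergence, their outcome laws at $b$ satisfy
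$$\mathrm{KL}\le40\Big(\frac{p(b)-p'(b)}b\Big)^2\le160\,\big(p(b)-p'(b)\big)^2,\tag{2}$$
where $p$ and $p'$ are the two payment curves.

**Lemma 2.5.** *Let instances $0,1,\dots,k$ be admissible and have the same $g$. Suppose that $p_i$ differs from $p_0$ by at most $\eta$, and only in the $i$th of $k$ disjoint windows. If $k\ge\min\{2Q,320N\eta^2\}$, then for some $i\ge1$ the transcripts under $0$ and $i$ have TV distance at most $1/2$.*

*Proof.* Choose a window that receives at most $Q/k$ blocks in expectation under instance $0$. The transcripts can be coupled until that window is used, so TV is at most $Q/k$. By (2) and the chain rule, their KL divergence is at most $160\eta^2N/k$. Apply Pinsker's inequality. ∎

When $\eta\le a/k$ with $a>0$, the lemma applies with $k=\min\{2Q,\lceil(320Na^2)^{1/3}\rceil\}$. For this choice,
$$a/k+N^{-1/2}\ \ge\ c\big(a/Q+(a/N)^{1/3}\big).\tag{3}$$
If $320Na^2\ge1$, the term $a/k$ suffices. Otherwise $(a/N)^{1/3}\le N^{-1/2}$.

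For a first application, add $2\eta(b-1/2)_+$ to the payment of the flat base, with $\eta=1/(100\sqrt N)$. The result is one-sided and has $\mathrm{rgt}(1,1/2)=\eta$. Lemmas 2.4 and 2.5, with $k=1$, give
$$W_{\rm adv}(0),\ W_{\rm dsp}(0)\ \ge\ cN^{-1/2}.\tag{4}$$

### 2.4 Tools for the Upper Bounds

Let $\Lambda=\lceil\log_2(4NL)\rceil$. To *measure* $b$ to accuracy $\alpha$ is to submit it in $\lceil3\Lambda/(s\alpha^2)\rceil$ fresh blocks and record the averages $\hat g(b)$ and $\hat p(b)$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ all measurements are within their stated accuracy. We work on this event. Hats denote plug-in estimates, so measurements to accuracy $\delta$ give $|\widehat{\mathrm{rgt}}-\mathrm{rgt}|\le4\delta$.

Each algorithm makes one *run* for every scale $\delta=2^{-i}$, $1\le i\le\lceil\log_2N\rceil$. A run has $O(\Lambda)$ phases, each a batch of measurements. It is abandoned if its next phase would take it above $Q/(4\Lambda)$ blocks. The algorithm returns the interval from the smallest completed scale, or $[0,1]$ if there is none.

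The runs proceed in lockstep, using $m$ blocks per step. A joint phase with $X$ blocks takes at most $1+X/m$ steps. All runs together use at most $Q/4\le mT/2$ blocks, so $T\ge C\Lambda$ steps suffice.

Measuring $k$ bids to accuracy $\delta$ costs at most $k+3\Lambda Qk/(N\delta^2)$ blocks. This is at most $Q/(8\Lambda)$ if
$$\frac kQ\le\frac1{16\Lambda}\qquad\text{and}\qquad\frac k{N\delta^2}\le\frac1{48\Lambda^2}.\tag{5}$$

Put $K=C_0\Lambda^4$ for a large constant $C_0$. To obtain length $O(\Lambda^4\psi)$ for a rate $\psi\ge N^{-1/2}$, it is enough to prove two facts: every completed run returns a valid interval of length $O(\delta)$, and every run with $\delta\ge K\psi$ completes. If no scale is that large, the length bound is trivial.

## 3 The Advertiser Problem

Only bids in $[0,v]$ matter. For $J=[x,y]\subseteq[0,v]$, let $e(J)=(v-x)g(J)$. If $b\in J$, one-sidedness at value $x$ gives
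$$u(v,b)=u(x,b)+(v-x)g(b)\le u(x,x)+(v-x)g(y).$$
Equivalently,
$$\mathrm{rgt}(v,b)\le\mathrm{rgt}(v,x)+e(J).\tag{6}$$
The algorithm refines an interval only while this bound is both loose and positive.

**Algorithm 1 (advertiser, one run at scale $\delta$).**

1. Start with $[0,v]$. Measure every endpoint that arises to accuracy $\delta$.
2. In each phase, bisect every $J=[x,y]$ with $|J|>\delta/L$, $\hat e(J)>3\delta$ and $\widehat{\mathrm{rgt}}(v,x)+\hat e(J)>6\delta$.
3. Let $\hat R$ be the largest $\widehat{\mathrm{rgt}}(v,b)$ over measured bids. Return $[\hat R-4\delta,\hat R+16\delta]$.

**Theorem 3.1.** *Let $L\ge2$ and $\rho\in[0,1]$, and define*
$$\psi_{\rm adv}(\rho)=N^{-1/2}+(\rho/N)^{1/3}+\rho/Q .$$

*(i) For all $n,m,T$, we have $W_{\rm adv}(\rho)\ge c\,\psi_{\rm adv}(\rho)$.*

*(ii) If $T\ge C\Lambda$ and $Q\ge C\Lambda^4$, Algorithm 1 is honest. On each instance in $\mathcal M_L$, with probability at least $0.9$ its interval has length at most $C\Lambda^4\psi_{\rm adv}(R)$.*

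The upper bound rests on a counting lemma.

**Lemma 3.2.** *On an instance in $\mathcal M_L$, Algorithm 1 bisects at most $C\Lambda(\Lambda+R/\delta)$ intervals of any one length $\ell$.*

*Proof.* A bisected $J=[x,y]$ has $e(J)>\delta$ and $\mathrm{rgt}(v,x)+e(J)>0$. For $z\in[y,v]$, expanding the definitions gives
$$\mathrm{rgt}(y,x)+\mathrm{rgt}(z,y)+\mathrm{rgt}(v,z)=\mathrm{rgt}(v,x)+e(J)-\ell g(J)+(v-z)\big(g(z)-g(y)\big).$$
Hence
$$(v-z)\big(g(z)-g(y)\big)\le3R+\ell g(J).\tag{7}$$

At most one such interval has $v-y<\ell$. Sort the others into at most $\Lambda+1$ classes according to $\sigma\le v-y<2\sigma$, where $\sigma=2^i\ell$ and $i\ge0$.

Fix a class and list its intervals $J_r=[x_r,y_r]$ from left to right. Put $z=v-\sigma$ and
$$t_0=\sigma\big(g(z)-g(x_1)\big)\le1,\qquad t_r=\sigma\big(g(z)-g(y_r)\big)\ge0.$$
Since $v-x_r\le3\sigma$, we have $t_{r-1}-t_r\ge\sigma g(J_r)>\delta/3$. By (7), $t_r\le3R+t_{r-1}-t_r$, that is,
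$$t_r-3R\le(t_{r-1}-3R)/2.$$
After $\Lambda$ intervals, therefore, $t_r\le3R+2^{-\Lambda}\le3R+\delta$. At most $9R/\delta+3$ further intervals can follow. ∎

### 3.1 Proof of Theorem 3.1

**Lower bound.** By (4), we may assume $\rho>0$. Take $v=1$ and $a=\rho/50$. Modify the flat base on $[1/2,1]$ to
$$g(b)=\tfrac14+a(b-\tfrac12),\qquad p(b)=\tfrac1{16}+a(b-\tfrac12).$$
On this range $h'=a(1-b)\ge0$, so $R\le a/8\le\rho$. The utility $u(1,\cdot)$ equals $3/16$ on $[1/2,1]$ and is smaller elsewhere. Thus $R_1=0$.

Cut $[1/2,3/4]$ into $k$ equal windows. Instance $i$ subtracts from $p$ a symmetric tent with slopes $\pm a/4$ on window $i$. Since $a(1-b)\ge a/4$ there, $h$ remains nondecreasing. All these instances are admissible and lie in $\mathcal M_2$.

The tent has height $a/(32k)$, which is the new value of $R_1$. Lemmas 2.4 and 2.5, together with (3) and (4), prove (i).

**Upper bound.** Let $R^\circ\ge0$ be the largest true $\mathrm{rgt}(v,b)$ over measured bids. Each final interval $J=[x,y]$ satisfies at least one of
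$$e(J)\le5\delta,\qquad \mathrm{rgt}(v,x)+e(J)\le12\delta,\qquad |J|\le\delta/L.$$
In the first two cases, (6) bounds the regret on $J$ by $R^\circ+12\delta$. In the third, $u(v,b)\le u(v,y)+\delta$ on $J$. Hence $R^\circ\le R_v\le R^\circ+12\delta$, and the returned interval is valid.

By Lemma 3.2, the run measures $k\le C\Lambda^2(\Lambda+R/\delta)$ bids. If $\delta\ge K\psi_{\rm adv}(R)$, then
$$k/Q\le C(\Lambda^3/Q+\Lambda^2/K),\qquad k/(N\delta^2)\le C(\Lambda^3/K^2+\Lambda^2/K^3).$$
So (5) holds, and the run completes. ∎

### 3.2 Discussion

The first instance in the lower bound has $R_1=0$ for every $\rho$. An advertiser with nothing to gain may still be unable to confirm this quickly, because her difficulty is governed by the regret of other values.

## 4 The DSP Problem

The DSP must locate the increments of $h$ over the whole bid space. Payments and allocations can be measured directly, but $h$ also contains the integral $G$. The algorithm estimates that integral by stratified sampling. It only compares nearby bids, so quadrature errors do not accumulate across $[0,1]$.

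**Algorithm 2 (DSP, one run at scale $\delta$).** Let $q=\lfloor\min\{Q,N^{1/3}\}/(100\Lambda)\rfloor$ and $j=\lfloor\delta^2q^4/(C_1^2\Lambda)\rfloor$, for a constant $C_1$ fixed in Appendix A.1. Abandon the run if $j=0$.

1. Start with $q$ equal intervals of $[0,1]$, measuring endpoints to accuracy $1/q$. Repeatedly bisect each $I$ with $|I|\hat g(I)>3/q^2$. Call the final intervals *cells*.
2. In each cell, measure an independent uniformly random bid to accuracy $1/q$. Let $Y$ be the step function of the measured allocations.
3. Merge consecutive cells into *groups* of $j$, the last possibly smaller. Starting from the groups, measure every endpoint that arises afresh to accuracy $\delta$. For $J=[x,y]$, put
$$\hat h(J)=\hat p(J)-y\hat g(y)+x\hat g(x)+\int_JY.$$
Repeatedly bisect each $J$ with $\hat h(J)>6\delta$ and $|J|>\delta/L$.
4. Let $\hat R$ be the largest $\widehat{\mathrm{rgt}}(v,b)$ over pairs of bids measured in Step 3. Return $[\hat R-4\delta,\hat R+26\delta]$.

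**Theorem 4.1.** *Let $L\ge2$ and $\rho\in[0,1]$, and define*
$$\psi_{\rm dsp}(\rho)=N^{-1/2}+(\sqrt\rho/N)^{1/3}+\sqrt\rho/Q+(NQ^3)^{-1/4}+Q^{-2}.$$

*(i) For all $n,m,T$, we have $W_{\rm dsp}(\rho)\ge c\,\psi_{\rm dsp}(\rho)$.*

*(ii) If $T\ge C\Lambda$, Algorithm 2 is honest. On each instance in $\mathcal M_L$, with probability at least $0.9$ its interval has length at most $C\Lambda^4\psi_{\rm dsp}(R)$.*

Part (ii) is proved in Appendix A.1. The main step in part (i) is the next lemma. It disguises an overcharge as a slightly higher allocation at bids that were never tried.

**Lemma 4.2.** *Let $k\ge\min\{2Q,\sqrt{N/Q^3}\}$ be an integer. Put $d=\lceil\sqrt{Q/k}\rceil$ and $\delta=1/(400^2k^2d^3)$. Then $W_{\rm dsp}(0)\ge\delta/2$.*

*Proof.* **The priors.** Cut $[1/2,1]$ into $k$ equal groups, each consisting of $j=100d^2$ cells of width $w=1/(2kj)$. Let $\varphi_i$ be the symmetric tent with slopes $\pm1/2$ on cell $i$. Its area is $A=w^2/8$, and $\delta=2dA$. For signs $z_i\in\{\pm1\}$, set
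$$g(b)=b/2+\sum_iz_i\varphi_i(b),\qquad p(b)=bg(b)-G(b)+h(b).$$
The function $g$ is nondecreasing and $1$-Lipschitz.

Under the first prior, $h=0$. Independently in each group, the signs are uniform subject to summing to zero. Every resulting instance is IC.

Fix a procedure. Choose a group $J$, with left end $x$, that receives at most $Q/k$ blocks in expectation under the first prior. The second prior differs in two ways:

- the signs in $J$ are uniform subject to summing to $2d$;
- $h(b)=\min\{(b-x)_+,\delta\}$.

By (1), it has $R\ge\mathrm{rgt}(x+\delta,x)\ge\delta-\delta^2/2\ge\delta/2$.

All these instances lie in $\mathcal M_2$. They are admissible, because $w\le1/200$ and $\delta\le Aj\le w/16$.

To the right of $J$, the second prior increases both $G$ and $h$ by $\delta$. These changes cancel in $p$. Given the signs outside $J$, the two priors therefore have identical curves outside $J$.

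If $k\ge2Q$, the procedure uses $J$ with probability at most $1/2$ under the first prior, and Lemma 2.4 finishes the proof. Assume from now on that $k\ge\sqrt{N/Q^3}$.

**Truncation.** Put $Q_0=10Q/k\le j/4$. Stop the procedure just before it would exceed $Q_0$ blocks in $J$. Under the first prior this happens with probability at most $1/10$. The TV distance of the full transcripts is thus at most $1/10$ plus that of the stopped transcripts.

**Reference experiments.** For each prior, define a reference experiment by replacing the payment on $J$ with $bg(b)-b^2/4$. These are admissible coin instances, though they need not be one-sided.

Given the signs, (2) bounds the KL divergence between a stopped real transcript and its reference by $160\,sQ_0Z^2$, where
$$Z=\sup_{b\in J}\big|G(b)-b^2/4-h(b)\big|.$$

To bound $Z$, let $S_t$ be the sum of the first $t$ signs in $J$, and let $\tilde S_t=S_t-tS_j/j$. Both $AtS_j/j$ and $h$ lie in $[0,\delta]$. Within a cell, $G-b^2/4$ is monotone. Hence
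$$Z\le A\max_t|\tilde S_t|+\delta.$$

As usual for sampling without replacement [18], $\tilde S_t/(j-t)$ is a martingale. Its second moment at $t=j/2$ is at most $2/j$. Doob's inequality gives $\mathbb E\max_{t\le j/2}\tilde S_t^2\le8j$, and reversing the order treats $t\ge j/2$. Thus $\mathbb EZ\le4A\sqrt j+\delta=21\delta$.

By Pinsker's inequality and convexity, each real experiment is within TV distance
$$\sqrt{80sQ_0}\cdot21\delta\le600\,\delta\sqrt{N/k}\le\frac{600}{400^2}\cdot\frac{\sqrt{N/Q^3}}k\le\frac1{100}$$
of its reference. The second inequality uses $d\ge\sqrt{Q/k}$.

**Comparing the references.** In a reference experiment, the outcome law at a bid in $J$ depends only on the sign of that bid's cell. Outcomes outside $J$ do not depend on the signs in $J$.

By exchangeability, the stopped transcript can therefore be simulated from $j/4$ draws without replacement from an urn of $j$ signs. The simulation draws a sign whenever the procedure enters a new cell of $J$. The urn sums to $0$ under the first prior and to $2d$ under the second.

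After any $t<j/4$ draws, the first urn gives $+1$ with probability in $[1/3,2/3]$. The second urn's probability is larger by $d/(j-t)\le4d/(3j)$. Each draw contributes KL divergence at most
$$\frac{(4d/3j)^2}{2/9}=\frac{8d^2}{j^2}.$$
The total is at most $2d^2/j=1/50$, so the references have TV distance at most $1/10$.

The full transcripts have TV distance at most $1/10+2/100+1/10<1/2$. Apply Lemma 2.4. ∎

### 4.1 Proof of Theorem 4.1(i)

**The last two terms.** Lemma 4.2 with $k=2Q$ gives $W_{\rm dsp}(0)\ge cQ^{-2}$.

If $Q^3\le N\le Q^5$, take $k=\lceil\sqrt{N/Q^3}\rceil\le Q$. Then $d\le2\sqrt{Q/k}$, so
$$W_{\rm dsp}(0)\ge c\,k^{-1/2}Q^{-3/2}\ge c\,(NQ^3)^{-1/4}.$$
Outside this range, $(NQ^3)^{-1/4}\le\max\{N^{-1/2},Q^{-2}\}$. Together with (4), this gives the three terms that do not involve $\rho$.

**The terms involving $\rho$.** Let $a=\sqrt\rho/100>0$. Take $g=b/2$ and $p=b^2/4+h$, with $h(b)=a(b-1/2)_+$. By (1),
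$$R=\max_{t\ge0}\,(at-t^2/4)=a^2\le\rho.$$

Cut $[3/4,1]$ into $k$ windows of width $w=1/(4k)$. On the window that starts at $x$, the corresponding alternative replaces $h$ by
$$h(x)+\min\{b-x,\,aw\}.$$
This alternative is admissible and lies in $\mathcal M_2$. Its payments change by at most $aw$.

Take $v=x+aw$ and $b=v-2a$, so that $b\in[1/2,x]$. In the alternative,
$$\mathrm{rgt}(v,b)=a^2+aw(1-a)\ge a^2+\frac a{5k}.$$
Lemmas 2.4 and 2.5, together with (3) and (4), give the remaining terms. ∎

### 4.2 Discussion

Substituting $N=nT$ and $Q=(m+1)T$ gives three regimes for a truthful system.

**Corollary 4.3.** *If $T\ge C\Lambda$, then up to a factor $O(\Lambda^4)$,*
$$W_{\rm dsp}(0)\approx\begin{cases}(mT)^{-2},&n\ge m^5T^4,\\[2pt] n^{-1/4}m^{-3/4}T^{-1},&m^3T^2\le n\le m^5T^4,\\[2pt] (nT)^{-1/2},&n\le m^3T^2.\end{cases}$$

For every $\rho$, the terms containing $Q$ are dominated once $Q\ge N^{1/3}$. Thus about $\max\{1,(n/T^2)^{1/3}\}$ blocks per step suffice. On a truthful system, up to logarithmic factors, that many are also necessary to reach length $N^{-1/2}$.

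## 5 Extensions and Discussions

### 5.1 Payments with Jumps

Reserve prices can make the mean curves discontinuous. The Lipschitz condition can be dropped at the price of a factor of two, and that price is unavoidable.

**Theorem 5.1.** *(i) Define $\Lambda$ with $L=1$, and suppose $T\ge C\Lambda$. There is a procedure that returns numbers $\underline R$ and $\epsilon$ such that, on each instance in $\mathcal M$, with probability at least $0.9$,*
$$\underline R\le R\le2\underline R+\epsilon,\qquad\epsilon\le C\Lambda^4\psi_{\rm dsp}(R).$$

*(ii) Fix $\rho\in(0,1/8]$, any $n,m,T$, and $\eta>0$. There are two priors on $\mathcal M$, one with $R=\rho$ and one with $R=2\rho$, under which the transcripts of every procedure have TV distance at most $\eta$.*

The proof is in Appendix A.2.

### 5.2 Profitable Overbidding

Suppose honesty is required on all instances with monotone $g$ and $2$-Lipschitz curves. Start from the flat base, and subtract from $p$ a tent of slopes $\pm1/100$ on one of $k$ equal windows of $[1/2,3/4]$. This raises $R_1$ from $0$ to $1/(800k)$.

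The argument of Lemma 2.4, with Lemma 2.5, (3) and (4), forces length $c(N^{-1/3}+1/Q)$ for both problems, even on an IC instance. The improvements near $\rho=0$ therefore depend on one-sidedness.

### 5.3 Pseudo-Regret and Estimation Error

The $(\ln T)/T$ rate of [9] has no two-sided counterpart, even with two bids and fixed gaps. Restrict bids and values to $\{1/2,1\}$. Add $2\eta(b-1/2)_+$ to the flat base's payment, where $\eta$ is either $1/200$ or $(1+N^{-1/2})/200$.

In both instances the IC regret is $\eta$, and every other value–bid pair is worse by at least $1/200$. By Lemma 2.5, any estimate errs by at least $1/(400\sqrt N)$ with probability at least $1/4$ on one of them. This is consistent with [9], whose bounds concern a signed expectation.

## 6 Conclusion

For one-sided auctions with Lipschitz mean payments, we have determined up to logarithmic factors how accuracy depends on the number of auctions, the number of blocks and the regret of the system. The upper bounds need logarithmically many time steps and, for the advertiser, polylogarithmically many blocks. We have not settled the logarithmic factors or the rates with only a few time steps. Our hard instances randomize payments and are truthful in expectation, which is the notion that IC regret measures. Certifying a system that is truthful in every single auction may be cheaper when individual prices are visible.

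## A Appendix

### A.1 Proof of Theorem 4.1(ii)

**Cells.** In Step 1, the error in $|I|\hat g(I)$ is at most $2/q^2$. Thus every final cell has $|I|g(I)\le5/q^2$.

An interval of length $2^{-r}/q$ is bisected only if $g(I)>2^r/q$. There are fewer than $q2^{-r}$ such intervals. Summing over $r$, there are at most $3q$ cells.

Steps 1 and 2 make at most $7q$ measurements. Their cost is at most $7q+21\Lambda q^3Q/N\le Q/(8\Lambda)$ blocks.

**Quadrature.** Condition on Step 1. Let $\xi_I$ be the random bid in cell $I$, and let $Y_I$ be its measured allocation. For a set of at most $j$ consecutive cells,
$$\sum_I\int_I(Y-g)=\sum_I\Big(|I|g(\xi_I)-\int_Ig\Big)+\sum_I|I|\big(Y_I-g(\xi_I)\big).$$

The first sum has independent centered terms, each with range at most $5/q^2$. Given the $\xi_I$, the second is a sum of independent centered contributions from individual auctions. Each cell has length at most $1/q$ and receives at least $q^2$ auctions, so their squared ranges sum to at most $j/q^4$.

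Apply Hoeffding's inequality and a union bound over at most $9q^2$ such sets in each of at most $\Lambda$ runs. Except with probability $0.01$, all these errors are at most $C\sqrt{j\Lambda}/q^2$.

A partial cell contributes at most $|I|(1/q+g(I))\le6/q^2$. For a large enough $C_1$, every interval $J$ contained in a group therefore satisfies
$$\Big|\int_J(Y-g)\Big|\le C_1\sqrt{j\Lambda}/q^2\le\delta.$$
Consequently $|\hat h(J)-h(J)|\le5\delta$. A bisected interval has $h(J)>\delta$, and a final interval has
$$h(J)\le11\delta\qquad\text{or}\qquad|J|\le\delta/L.\tag{8}$$

**Validity.** Let $R^\circ$ be the largest true regret over pairs measured in Step 3. Then $|\hat R-R^\circ|\le4\delta$.

Take $b<v$, lying in final intervals $J=[x,y]$ and $J'=[x',y']$ respectively. If $J=J'$, then $\mathrm{rgt}(v,b)\le h(J)$. Otherwise $y\le x'$, and monotonicity gives $D(v,b)\ge D(x',y)$. By (1),
$$\mathrm{rgt}(v,b)\le\mathrm{rgt}(x',y)+h(J)+h(J').\tag{9}$$

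On $\mathcal M_L$, Lemma 2.2 and (8) give $h(J)\le11\delta$ for every final interval. Hence $R^\circ\le R\le R^\circ+22\delta$, and the returned interval is valid.

**Completion.** This part does not use the Lipschitz condition. Let $K\psi_{\rm dsp}(R)\le\delta\le1$. Then
$$\frac1{N\delta^2}\le K^{-2},\quad\frac{\sqrt R}{N\delta^3}\le K^{-3},\quad\frac{\sqrt R}{Q\delta}\le K^{-1},\quad\frac1{NQ^3\delta^4}\le K^{-4},\quad\frac1{Q^2\delta}\le K^{-1}.$$
In particular, $Q\ge K^{1/2}$ and $N\ge K^2$. It follows that $q\ge\min\{Q,N^{1/3}\}/(200\Lambda)$ and $\delta q^2\ge cK/\Lambda^2$. So $j\ge1$.

There are at most $1+C\Lambda/(\delta^2q^3)$ groups. In each of at most $\Lambda$ generations, the bisected intervals have disjoint interiors and satisfy $h(J)>\delta$. By Lemma 2.2, there are at most $3\sqrt R/\delta$ of them per generation.

Using $q^{-3}\le C\Lambda^3(Q^{-3}+N^{-1})$ and $\Lambda^3/(N\delta^2)\le1$, Step 3 measures
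$$k\le C\Lambda\Big(1+\frac{\sqrt R}\delta+\frac{\Lambda^3}{\delta^2Q^3}\Big)$$
bids. Therefore
$$\frac kQ\le C\Lambda\big(K^{-1/2}+K^{-1}+\Lambda^3K^{-2}\big),\qquad\frac k{N\delta^2}\le C\Lambda\big(K^{-2}+K^{-3}+\Lambda^3K^{-4}\big).$$
For large $C_0$ these imply (5), so the run completes. ∎

### A.2 Proof of Theorem 5.1

**(i)** Run Algorithm 2 with $L=1$. The completion argument, (8) and (9) all hold on $\mathcal M$.

If a final interval $J=[x,y]$ has length at most $\delta$, then
$$h(J)=\mathrm{rgt}(y,x)+D(y,x)\le R^\circ+\delta.$$
Thus every final interval has $h(J)\le R^\circ+11\delta$.

Take $b<v$ in different final intervals $J$ and $J'$, as before. If $h(J')\le11\delta$, then (9) gives $\mathrm{rgt}(v,b)\le2R^\circ+22\delta$.

Otherwise $|J'|\le\delta$, and we round $v$ up to $y'$. We have $h(v)\le h(y')$ and $D(v,b)\ge D(v,y)\ge D(y',y)-\delta$. Hence
$$\mathrm{rgt}(v,b)\le\mathrm{rgt}(y',y)+h(J)+\delta\le2R^\circ+12\delta.$$
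Pairs in the same final interval have regret at most $h(J)$. Altogether, $R^\circ\le R\le2R^\circ+22\delta$.

At the smallest completed scale, return $\underline R=\hat R-4\delta$ and $\epsilon=38\delta$. If no run completes, return $\underline R=0$ and $\epsilon=1$.

**(ii)** Draw $x$ uniformly from $[1/3,1/2]$, and let $0<\tau<1/12$. Define
$$g(b)=\tfrac12+\tfrac12\mathbf 1\{b\ge x\},\qquad h_\pm(b)=\rho\,\mathbf 1\{b\ge x\pm\tau\}+\rho\,\mathbf 1\{b\ge\tfrac34\}.$$
The payments are $p_\pm=\frac x2\mathbf 1\{b\ge x\}+h_\pm$. They lie in $[0,bg(b)]$, so they define one-sided coin instances.

For $h_+$, we have $\mathrm{rgt}(3/4,x)=2\rho=h_+([0,1])$. Thus $R=2\rho$.

For $h_-$, we have $\mathrm{rgt}(3/4,x)=\rho$. Any pair with $h_-(v)-h_-(b)=2\rho$ has $b<x$ and $v\ge3/4$, so $D(v,b)\ge1/8\ge\rho$. Thus $R=\rho$.

The two instances differ only at bids within $\tau$ of $x$. Each auction has three possible outcomes. Once its seed is fixed, a procedure can therefore submit at most $Q3^N$ different bids over all possible histories, and this set does not depend on $x$.

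With probability at least $1-12\tau Q3^N$, none of these bids is within $\tau$ of $x$. On that event the coupled transcripts coincide. Choosing $\tau$ small enough completes the proof. ∎
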